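\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\title{A Short Proof of the Kang--Ulukus Achievable Rate\\ for the Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theo}{Theorem}
\newcommand{\bs}[1]{\mathbf{#1}}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the achievability theorem of Kang and Ulukus
for the memoryless relay channel, with finite channel and auxiliary
alphabets as in the original. The relay draws its next transmission
using a table of exponential random variables. Fixing the tables
leaves a point-to-point channel, and we bound its mutual information
by the chain rule and one entropy identity. The proof has no tree
codes, typical sets or error events, and the only coding theorem it
invokes is Shannon's. It uses only two of the three rate conditions of
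Kang and Ulukus. As a result, the Compress-And-Forward (CAF) rate of
Cover and El Gamal follows by direct substitution.
\end{abstract}

\section{Introduction}
The relay channel goes back to van der Meulen \cite{vdM}, and its two
basic strategies, Decode-And-Forward and Compress-And-Forward (CAF),
to Cover and El Gamal \cite{CEG}. The first lets the transmitter and
the relay use correlated inputs, but the relay has to decode. The
second removes the decoding requirement, but the inputs are then
independent. Building on Ahlswede and Han \cite{AH}, Kang and Ulukus
\cite{KU} showed that a relay which only compresses can still send an
input correlated with that of the transmitter. Their rate is described
by a stationary Markov process, and it includes the CAF rate.

The difficulty in their proof is that the blocks are dependent. Both
codebooks are trees, and the receiver searches the two trees jointly.
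A wrong path can leave the transmitter's tree before, after, or at the
same time as it leaves the relay's tree. This produces three families
of error events. Each family leads to a mutual information over many
blocks, and each of these needs its own long reduction to an
expression in three blocks.

In this paper, we avoid the analysis of a decoder altogether. We choose
a random relay map under which the signals have {\it exactly} the law
of the Markov process. Once the map is fixed, the transmitter and the
receiver face an ordinary memoryless channel, so it is enough to bound
the equivocation of the input. We split the equivocation into pairs,
each made of one block of the transmitter and the relay's choice after
the {\it following} block. All pairs obey the same bound, which is a
maximum of two terms. By stationarity, these terms give two of the
three conditions in \cite{KU}. The remaining condition is not needed.

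Our tools come from earlier work. Avestimehr, Diggavi and Tse
\cite{ADT} used random relay maps as an inner code beneath a
point-to-point outer code, and noisy network coding \cite{NNC} likewise
sends one long message without recovering the compressions. Li and El
Gamal \cite{LE} used sampling by exponential variables, and the entropy
of the selected index, to reduce the Gelfand--Pinsker theorem to
Shannon's. The rank estimate that we need is a finite form of the
generalized Poisson matching lemma of Li and Anantharam \cite{LA}; we
include its short proof. The closest work in technique is that of Liu
and Li \cite{LL}. We take from them the weighting of rank $k$ by $1/k$,
and our bound for one pair has the same form as the rate they obtain
for a relay with unlimited look-ahead. The passage from a stationary
law to an induced channel, at a bounded cost per letter at the boundary,
also appears in the work of Salek and Smith \cite{SS} on the broadcast
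channel. What we add is the pairing of blocks and the entropy
calculation that lead from these tools to the rate of \cite{KU}.

\section{The Relay Channel}
The channel $p(y,y_1|x,x_1)$ is memoryless and has finite alphabets.
The transmitter sends $X$, the relay sends $X_1$ and observes $Y_1$,
and the receiver observes $Y$. A code of length $N$ assigns a word
$x^N$ to each of $M$ equally likely messages, specifies each relay
symbol $x_{1i}$ as a function of $y_1^{i-1}$, and estimates the message
from $y^N$. We call $R$ achievable if, for all $\epsilon,\eta>0$ and
all large $N$, some code has $\frac1N\ln M\ge R-\eta$ and error
probability at most $\epsilon$. In particular, a limit of achievable
rates is achievable.

We will use Shannon's theorem \cite{Sh} in the following form: for a
point-to-point memoryless channel with finite alphabets and any input
law, the mutual information between input and output is achievable in
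the same sense. Logarithms are natural, and $[a]^+=\max\{a,0\}$.

\section{A Simpler Achievability Scheme for the Relay Channel}\label{scheme}
Let $G\triangleq(X,\hat Y_1,X_1,Y,Y_1)$, where the auxiliary variable
$\hat Y_1$ has a finite alphabet, as the use of strong typicality in
\cite{KU} also requires. Let $\tilde G$ be a second such tuple, and let
$\tilde{\tilde X}$ be one more transmitter input. The assumptions of
\cite{KU} on these eleven variables are
\begin{gather}
\tilde{\tilde X}\longrightarrow\tilde G\longrightarrow G\label{h1}\\
(\tilde X,G)\ \text{has the same law as}\ (\tilde{\tilde X},\tilde G)
\label{h2}\\
p(g|\tilde g)=p(x|\tilde x)\,p(x_1|\tilde{\hat y}_1)\,p(y,y_1|x,x_1)\,
p(\hat y_1|y_1,x_1)\label{h3}
\end{gather}
Our goal is to achieve $R^*\triangleq\min\{R_1,R_2\}$, where
\begin{align}
R_1&\triangleq I(Y,\hat Y_1;X|X_1,\tilde{\hat Y}_1,\tilde Y,\tilde X_1,
\tilde{\tilde X})\label{R1}\\
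R_2&\triangleq I(Y;\hat Y_1,X_1,X|\tilde Y,\tilde X_1,\tilde{\tilde X})
-I(\hat Y_1;Y_1|X_1,X)\label{R2}
\end{align}

By (\ref{h2}), the law of $\tilde G$ is invariant under the kernel
(\ref{h3}). Let $G_{[0]},G_{[1]},\dots$ be the stationary Markov
process with this law and kernel. Then $(X_{[0]},G_{[1]})$ has the
common law in (\ref{h2}). Hence, by (\ref{h1}),
$(X_{[0]},G_{[1]},G_{[2]})$ has the law of
$(\tilde{\tilde X},\tilde G,G)$. We regroup the variables as
\begin{equation}
S_{[l]}\triangleq(X_{[l-1]},X_{1[l]}),\qquad
V_{[l]}\triangleq(X_{1[l]},Y_{1[l]}),\qquad
U_{[l]}\triangleq(\hat Y_{1[l]},X_{1[l+1]})
\end{equation}
These are the state at the start of block $l$, what the relay sends and
hears in that block, and what it chooses at the end of it. The law of
the first $B$ blocks becomes
\begin{equation}
p(s_{[1]})\prod_{l=1}^B p(x_{[l]}|x_{[l-1]})\,
p(y_{[l]},y_{1[l]}|x_{[l]},x_{1[l]})\,p(u_{[l]}|v_{[l]})\label{law}
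\end{equation}
where $p(u_{[l]}|v_{[l]})=p(\hat y_{1[l]}|y_{1[l]},x_{1[l]})\,
p(x_{1[l+1]}|\hat y_{1[l]})$. We write $\mathcal U$ for the alphabet of
$U_{[l]}$, and omit the block index in entropies that involve only one
block.

The relay works on frames of $B\ge3$ blocks, each of length $n$. Bold
letters denote $n$-letter words, and kernels act on words letter by
letter, e.g., $p(\bs u|\bs v)=\prod_{i=1}^n p(u_i|v_i)$.

\vspace*{0.1in}
\noindent
{\bf Random codebook generation:} Draw
$\bs S_{[1]}=(\bs X_{[0]},\bs X_{1[1]})$ with i.i.d.\ letters of law
$p(s_{[1]})$. For each $l=1,\dots,B$, draw a table
$Z_{[l]}=(Z_{[l]}(\bs u):\bs u\in\mathcal U^n)$ of exponential random
variables with mean one. All draws are independent. Let
$\mathcal C\triangleq(\bs S_{[1]},Z_{[1]},\dots,Z_{[B]})$.

\vspace*{0.1in}
\noindent
{\bf Relaying:} In block $l$, the relay sends $\bs X_{1[l]}$. At the
end of the block it knows $\bs V_{[l]}$, and computes
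\begin{equation}
\bs U_{[l]}=\phi(\bs V_{[l]},Z_{[l]}),\qquad\text{where}\quad
\phi(\bs v,z)\triangleq\arg\min_{\bs u}\frac{z(\bs u)}{p(\bs u|\bs v)}
\label{relay}
\end{equation}
The second component of $\bs U_{[l]}$ is its next word
$\bs X_{1[l+1]}$. Here and below, a ratio with denominator zero is
infinite, and ties are broken in a fixed order. For every $\bs v$, the
word $\phi(\bs v,Z_{[l]})$ has law $p(\cdot|\bs v)$; see (\ref{race})
in Appendix~\ref{appA}.

\vspace*{0.1in}
\noindent
{\bf Encoding and decoding:} For a fixed value of $\mathcal C$, the
relay is deterministic and strictly causal. Let it restart in every
frame with this same value. The frames are then uses of a finite
memoryless channel from $\bs X\triangleq(\bs X_{[1]},\dots,\bs X_{[B]})$
to $\bs Y\triangleq(\bs Y_{[1]},\dots,\bs Y_{[B]})$, and we apply
Shannon's theorem to this channel. Channel uses left over after the
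last full frame are ignored. Some value of $\mathcal C$ is at least as
good as the average, so
\begin{equation}
\frac1{nB}\,I(\bs X;\bs Y|\mathcal C)\quad\text{is achievable}\label{p2p}
\end{equation}
for any input law, which may depend on $\mathcal C$. We use the law
$\prod_{l=1}^Bp(\bs x_{[l]}|\bs x_{[l-1]})$.

\vspace*{0.1in}
\noindent
{\bf Mutual information:} Given the tables, the joint law of all the
words is (\ref{law}) in bold letters, with each factor
$p(\bs u_{[l]}|\bs v_{[l]})$ replaced by the indicator of
$\phi(\bs v_{[l]},Z_{[l]})=\bs u_{[l]}$. The tables are independent,
each occurs in only one factor, and averaging that factor restores
$p(\bs u_{[l]}|\bs v_{[l]})$. This gives two properties.
\begin{enumerate}
\item Averaged over the tables, the words consist of $n$ independent
copies of the process (\ref{law}).\label{P1}
\item Given the values of all the words, $Z_{[l]}$ has its original law
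conditioned on the event $\phi(\bs v_{[l]},Z_{[l]})=\bs u_{[l]}$.
\label{P2}
\end{enumerate}

To bound the equivocation of $\bs X_{[1]},\dots,\bs X_{[B-2]}$, we
adjoin the choices of the relay and apply the chain rule in the order
$\bs U_{[1]}$, $(\bs X_{[1]},\bs U_{[2]})$,
$(\bs X_{[2]},\bs U_{[3]})$, and so on. Define
\begin{equation}
T_{[l]}\triangleq(S_{[l]},U_{[l]},Y_{[l]},Y_{[l+1]},Y_{[l+2]})
\end{equation}
When the $l$th pair is reached, $\bs T_{[l]}$ is determined by $\bs Y$,
$\mathcal C$ and the earlier terms. Therefore,
\begin{equation}
H(\bs X_{[1]},\dots,\bs X_{[B-2]}|\bs Y,\mathcal C)\le n\ln|\mathcal U|
+\sum_{l=1}^{B-2}H(\bs X_{[l]},\bs U_{[l+1]}|\bs T_{[l]},Z_{[l+1]})
\label{chain}
\end{equation}

Knowing the table saves about $nH(U|V)$ nats in describing the choice
of the relay. Precisely, Appendix~\ref{appA} shows that
\begin{equation}
H(\bs U_{[l+1]}|\bs T_{[l]},Z_{[l+1]})\le
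n\big[H(U_{[2]}|T_{[1]})-H(U|V)\big]^++O(\sqrt n)\label{equiv}
\end{equation}
where the implied constant does not depend on $l$ or $B$. We add to
this $H(\bs X_{[l]}|\bs T_{[l]},\bs U_{[l+1]})
=nH(X_{[1]}|T_{[1]},U_{[2]})$, which holds by property~\ref{P1} and
stationarity. Each term of the sum in (\ref{chain}) is thus at most
$n\max\{D_1,D_2\}+O(\sqrt n)$, where
\begin{equation}
D_1\triangleq H(X_{[1]}|T_{[1]},U_{[2]}),\qquad
D_2\triangleq H(X_{[1]},U_{[2]}|T_{[1]})-H(U|V)\label{D}
\end{equation}
These two numbers depend only on the Markov process, and
Appendix~\ref{appB} shows that
\begin{equation}
D_i\le H(X_{[1]}|X_{[0]})-R_i,\qquad i=1,2\label{DR}
\end{equation}
Our input law has
$H(\bs X_{[1]},\dots,\bs X_{[B-2]}|\mathcal C)
=n(B-2)H(X_{[1]}|X_{[0]})$. Subtracting (\ref{chain}) from this, we get
\begin{equation}
\frac1{nB}\,I(\bs X;\bs Y|\mathcal C)\ge
\frac{B-2}{B}\Big(R^*-O(n^{-1/2})\Big)-\frac{\ln|\mathcal U|}{B}
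\end{equation}
The right hand side tends to $R^*$ as $n,B\to\infty$. In view of
(\ref{p2p}), we have proved the following theorem.

\begin{Theo}\label{main}
Let the channel alphabets and the alphabet of $\hat Y_1$ be finite. For
every joint law satisfying (\ref{h1}), (\ref{h2}) and (\ref{h3}), every
rate $R\le\min\{R_1,R_2\}$ is achievable, where $R_1$ and $R_2$ are
given by (\ref{R1}) and (\ref{R2}).
\end{Theo}

\section{Revisiting the Kang--Ulukus and CAF Rates}\label{revisit}
All alphabets remain finite in this section. The main result of
\cite{KU}, which is Theorem~1 there, reads as follows.

\begin{Theo}[\cite{KU}]\label{KUthm}
Assume (\ref{h1}), (\ref{h2}) and (\ref{h3}). Then $R$ is achievable
whenever
\begin{align}
R&\le I(Y,\hat Y_1;X|X_1,\tilde{\hat Y}_1,\tilde Y,\tilde X_1,
\tilde{\tilde X})\label{ku1}\\
I(\hat Y_1;Y_1|X_1,X)&<I(Y;\hat Y_1,X_1|X,\tilde Y,\tilde X,\tilde X_1)
\label{ku2}\\
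R+I(\hat Y_1;Y_1|X_1,X)&\le
I(Y;\hat Y_1,X_1,X|\tilde Y,\tilde X_1,\tilde{\tilde X})\label{ku3}
\end{align}
\end{Theo}
Conditions (\ref{ku1}) and (\ref{ku3}) say that $R\le R_1$ and
$R\le R_2$. Hence Theorem~\ref{KUthm} follows from Theorem~\ref{main},
and it remains true when (\ref{ku2}) is deleted.

The CAF theorem is also an immediate consequence.

\begin{Theo}[\cite{CEG}]\label{CAFthm}
For a joint law $p(x)p(x_1)p(y,y_1|x,x_1)p(\hat y_1|y_1,x_1)$ with
$I(Y_1;\hat Y_1|X_1,Y)<I(X_1;Y)$, every rate
$R\le I(X;Y,\hat Y_1|X_1)$ is achievable.
\end{Theo}
To see this, take the $G_{[l]}$ to be independent with the given law.
The conditioning on earlier blocks in (\ref{R1}) and (\ref{R2})
disappears. We are left with $R_1=I(X;Y,\hat Y_1|X_1)$ and
\begin{align}
R_2-R_1&=H(Y)-H(Y,\hat Y_1|X_1)+H(\hat Y_1|X_1,Y_1)\nonumber\\
&=I(X_1;Y)-I(Y_1;\hat Y_1|X_1,Y)>0
\end{align}
so Theorem~\ref{main} applies with $R^*=R_1$. For independent blocks in
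general, $\min\{R_1,R_2\}$ is the unconstrained form of the CAF rate
found in \cite{EMZ}.

\section{Comparison of Our Proof with Earlier Approaches}
The proof in \cite{KU} needs two tree codebooks, a covering argument
with strong typicality, extra blocks that deliver the last codewords to
the receiver, and union bounds over two divergence times. Here the
single estimate (\ref{equiv}) and Shannon's theorem do all of that
work. The three multi-block lower bounds of \cite{KU} are replaced by
the two short calculations in Appendix~\ref{appB}, in which $B$ does
not appear. Finally, since (\ref{ku2}) is absent, we reach the CAF rate
without the equivalence theorem that \cite{KU} proves for this purpose.

We know of no later proof of Theorem~\ref{KUthm} in the literature. One
could approach it by unfolding the relay channel in time and applying
the general network theorems of Lee and Chung \cite{LC} or of Liu and
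Li \cite{LL}. Such a route rests on their analyses of simultaneous or
soft decoding, and the resulting conditions over $B$ blocks must still
be reduced to (\ref{R1}) and (\ref{R2}). Our proof uses neither
theorem.

Our code spans many frames, so we make no claim about decoding delay.
Also, deleting (\ref{ku2}) admits more joint laws, but we do not claim
that it increases the supremum of the rates over all laws.

\appendix
\section{Appendix}
\subsection{Equivocation Calculation for (\ref{equiv})}\label{appA}
We first prove the sampling and rank facts of \cite{LE,LA}, in the
finite form stated in \cite[Section II]{LL}. Let $P$ and $Q$ be laws on
a finite set, and let the $Z(a)$ be independent exponential variables
with mean one. Let $A$ minimize $Z(a)/P(a)$, and let $K$ be the
position of $A$ when the set is sorted by increasing $Z(a)/Q(a)$. We
claim that
\begin{equation}
\Pr(A=a)=P(a),\qquad\quad
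E[K|A=a]\le1+\frac{P(a)}{Q(a)}\quad\text{if }P(a)Q(a)>0\label{race}
\end{equation}
Let $P(a)>0$. Given $Z(a)=z$, we have $A=a$ when $Z(b)>zP(b)/P(a)$ for
all $b\ne a$, up to ties of probability zero. Hence
\begin{equation}
\Pr(A=a,\ Z(a)\in dz)=e^{-z}\prod_{b\ne a}e^{-zP(b)/P(a)}\,dz
=e^{-z/P(a)}\,dz
\end{equation}
which gives $\Pr(A=a)=P(a)$ and $E[Z(a)|A=a]=P(a)$. Given $A=a$ and
$Z(a)=z$, each other $Z(b)$ is a shifted exponential, so its density is
at most one. For $b$ to precede $a$ in the sorted list we need
$Z(b)\le zQ(b)/Q(a)$, which therefore has probability at most
$zQ(b)/Q(a)$. Summing over $b$ and averaging over $z$ proves
(\ref{race}).

Now abbreviate $(\bs V_{[l+1]},\bs U_{[l+1]},\bs T_{[l]},Z_{[l+1]})$ to
$(\bs V,\bs U,\bs T,Z)$, and let $q(u|t)$ be the conditional law of
$U_{[2]}$ given $T_{[1]}$. Let $K$ be the position of $\bs U$ when
$\mathcal U^n$ is sorted by increasing $Z(\bs u)/q(\bs u|\bs T)$. By
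property~\ref{P2}, we may apply (\ref{race}) conditionally, with
$P=p(\cdot|\bs V)$ and $Q=q(\cdot|\bs T)$, to get
\begin{equation}
E[K|\bs V,\bs U,\bs T]\le1+e^L,\qquad\text{where}\quad
L\triangleq\ln\frac{p(\bs U|\bs V)}{q(\bs U|\bs T)}\label{rank}
\end{equation}
Then,
\begin{align}
H(\bs U|\bs T,Z)&\overset{1}{\le}H(K)
\overset{2}{\le}E\ln K+\ln(1+n\ln|\mathcal U|)\nonumber\\
&\overset{3}{\le}E\ln(1+e^L)+\ln(1+n\ln|\mathcal U|)\nonumber\\
&\overset{4}{\le}[EL]^++\sqrt{\operatorname{Var}L}+\ln2
+\ln(1+n\ln|\mathcal U|)
\end{align}
where the steps hold for the following reasons.
\begin{enumerate}
\item $\bs U$ is a function of $(K,\bs T,Z)$.
\item We use Gibbs' inequality against the law proportional to $1/k$ on
$\{1,\dots,|\mathcal U|^n\}$, whose normalizing sum is at most
$1+n\ln|\mathcal U|$.
\item We apply Jensen's inequality to (\ref{rank}).
\item We have $\ln(1+e^L)\le\ln2+[EL]^++|L-EL|$.
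\end{enumerate}
By property~\ref{P1}, $L$ is a sum of $n$ i.i.d.\ bounded terms, each
with mean $H(U_{[2]}|T_{[1]})-H(U|V)$ and with a law that does not
depend on $l$ or $B$. Thus $\operatorname{Var}L=O(n)$, and
(\ref{equiv}) follows.

\subsection{Upper Bounding the Entropies in (\ref{D})}\label{appB}
Write $h(\cdot)\triangleq H(\cdot|S_{[1]})$, and similarly for
conditional entropies. Put
\begin{equation}
\gamma\triangleq H(U,Y|X,X_1),\qquad
\alpha\triangleq h(X_{[1]},U_{[1]},Y_{[1]})=H(X_{[1]}|X_{[0]})+\gamma
\end{equation}
where the last equality is read from (\ref{law}).

We evaluate (\ref{R1}) and (\ref{R2}) on $(X_{[0]},G_{[1]},G_{[2]})$.
The conditioning in (\ref{R1}) is then $(S_{[1]},U_{[1]},Y_{[1]})$, and
in the first term of (\ref{R2}) it is $(S_{[1]},Y_{[1]})$. Since
$X_{1[3]}$ is drawn from $\hat Y_{1[2]}$ alone, we may replace
$\hat Y_{1[2]}$ by $U_{[2]}$ in all three mutual informations. Moreover,
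$(U_{[2]},Y_{[2]})$ depends on the past only through
$(X_{[2]},X_{1[2]})$. Hence,
\begin{align}
R_1&=h(U_{[2]},Y_{[2]}|U_{[1]},Y_{[1]})-\gamma\label{R1h}\\
R_2&=h(Y_{[2]}|Y_{[1]})-H(Y|U,X,X_1)-H(U|X,X_1)+H(U|V)\nonumber\\
&=h(Y_{[2]}|Y_{[1]})-\gamma+H(U|V)\label{R2h}
\end{align}

Let $F$ be any finite tuple of the variables $U_{[l]},Y_{[l]}$ with
$l\ge1$, and let $F'$ be the same tuple one block later. The pair
$(X_{[1]},U_{[1]})$ determines $S_{[2]}$, and by (\ref{law}) the later
blocks depend on the past only through $S_{[2]}$. By stationarity,
$h(F'|X_{[1]},U_{[1]},Y_{[1]})=H(F'|S_{[2]})=h(F)$. That is,
\begin{equation}
h(X_{[1]},U_{[1]},Y_{[1]},F')=\alpha+h(F)\label{restart}
\end{equation}

For $D_1$, we drop $Y_{[3]}$ from the conditioning and use
(\ref{restart}) with $F=(U_{[1]},Y_{[1]})$:
\begin{align}
D_1&\le h(X_{[1]}|U_{[1]},Y_{[1]},U_{[2]},Y_{[2]})\nonumber\\
&=\alpha+h(U_{[1]},Y_{[1]})-h(U_{[1]},Y_{[1]},U_{[2]},Y_{[2]})\nonumber\\
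&=\alpha-h(U_{[2]},Y_{[2]}|U_{[1]},Y_{[1]})
\end{align}
By (\ref{R1h}), this equals $H(X_{[1]}|X_{[0]})-R_1$.

For $D_2$, we use (\ref{restart}) with $F=(U_{[1]},Y_{[1]},Y_{[2]})$:
\begin{align}
D_2+H(U|V)&=\alpha+h(U_{[1]},Y_{[1]},Y_{[2]})
-h(U_{[1]},Y_{[1]},Y_{[2]},Y_{[3]})\nonumber\\
&=\alpha-h(Y_{[3]}|U_{[1]},Y_{[1]},Y_{[2]})\nonumber\\
&\le\alpha-h(Y_{[3]}|X_{[1]},U_{[1]},Y_{[1]},Y_{[2]})\nonumber\\
&=\alpha-h(Y_{[2]}|Y_{[1]})
\end{align}
The last step is the difference of (\ref{restart}) for
$F=(Y_{[1]},Y_{[2]})$ and for $F=Y_{[1]}$. By (\ref{R2h}), we obtain
$D_2\le H(X_{[1]}|X_{[0]})-R_2$, which completes the proof of
(\ref{DR}).

\end{document}
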